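# The Diameter of the Intersection of a Lattice Polytope and an Affine Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study the graph of the intersection of $k$ arbitrary real hyperplanes with the convex hull of a subset of $\{0,1,\dots,K\}^n$. Without the hyperplanes its diameter is at most $nK$, by the theorems of Naddef and of Kleinschmidt and Onn.

We show that the diameter remains polynomial in $n$ and $K$ for $k=1$, but can be $2^{\Omega(n)}$ for $k=2$ and $K=2$. For 0/1 polytopes three hyperplanes suffice for an exponential diameter. The pair $(K,k)=(1,2)$ is the only one left undecided.

We also show that the diameter is polynomial for every fixed $k$ if the polytope has an inequality description whose slacks at the vertices are polynomially bounded integers. In particular, matching, matroid and matroid intersection polytopes with $k$ arbitrary side constraints have diameter at most $(2n)^{O(k^2)}$. Our upper bounds do not depend on the coefficients of the hyperplanes.

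## 1. Introduction

Optimization over the intersection of a polytope and a few hyperplanes was studied by S. Fujishige, H. Sato and P. Zhan [10] and by S. Fujishige, X. Liu and X. Zhang [9], who extended Wolfe's minimum-norm point algorithm [19] to this setting. The feasible region is

$$S=\mathrm C(P)\cap H_1\cap\cdots\cap H_k, \tag{1.1}$$

where $\mathrm C(P)$ is the convex hull of a finite set $P\subseteq\mathbf R^n$ and the $H_i$ are hyperplanes. The same regions arise in Dantzig–Wolfe decomposition and in combinatorial optimization with budget constraints.

The algorithm of [9] pivots among the points of $P$ and avoids the vertices of $S$. It also needs a separate procedure for degeneracy once $k\ge2$. This raises two questions. Can a few hyperplanes make it inherently slow to walk on $S$ itself? And is there a geometric difference between one hyperplane and two?

These questions are meaningful when $\mathrm C(P)$ has short paths to begin with. For $P\subseteq\{0,\dots,K\}^n$ its diameter is at most $nK$. This was shown by D. Naddef [16] for $K=1$ and by P. Kleinschmidt and S. Onn [13] in general, and refined in [5, 7].

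The bounds known to us give no polynomial estimate for $S$. Its vertices need not be rational. The bounds based on subdeterminants or curvature [3, 4, 8], or on ratios of vertex coordinates [12], depend on the coefficients of the hyperplanes. The bound of G. Kalai and D. J. Kleitman [11] is quasi-polynomial in the number of facets, which is exponential in $n$ already for matchings.

In this paper we prove the following.

1. For $P\subseteq\{0,\dots,K\}^n$ and $k=1$, the diameter of $S$ is bounded by a polynomial in $n$ and $K$ (Theorem 3.4).
2. If $\mathrm C(P)$ is described by inequalities whose slacks at its vertices lie in $\{0,\dots,M\}$, the diameter of $S$ is at most $(2n)^{O(k^2)}(M\log 2M)^{2k+2}$ for every $k\ge1$ (Theorem 4.6). The number of inequalities is arbitrary.
3. The diameter of $S$ can be $2^{\Omega(n)}$ for $P\subseteq\{0,1,2\}^n$ and $k=2$, and for $P\subseteq\{0,1\}^n$ and $k=3$ (Theorem 5.3). This remains true if a single step may cross any proper face of $S$.

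Thus both questions have affirmative answers. In the third result every method that stays on the boundary of $S$ needs exponentially many steps from some starting vertex. In contrast, the number of pivots needed among the original points is bounded in terms of $k$ alone (Section 6). We do not settle the case of general 0/1 polytopes with $k=2$.

Several ingredients come from earlier work. Scaling and projections with few values were used for paths in lattice polytopes by A. Del Pia and C. Michini [6] and A. E. Black [1]. Our recursion in Section 4 resembles the recursive treatment of degeneracy by P. Wolfe [18]. The binary encoding of a parabola in Section 5 is due to U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan and G. M. Ziegler [15]. We recall from Black [2] that *unbounded* polyhedra with 0/1 vertices can have exponential diameter. Our construction passes through a similar polyhedron, but uses no result of [2].

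Section 2 contains definitions and a counting lemma. Section 3 treats one hyperplane, and Section 4 treats bounded slacks. In Section 5 we construct the exponential examples, and Section 6 discusses consequences.

## 2. Problem Description and Preliminaries

### 2.1. Definitions

We write $(a,x)$ for the inner product and $\|x\|$ for the Euclidean norm. Logarithms are to base 2, and all constants in $O(\cdot)$ are absolute. A *path* in a polyhedron runs along edges, and its *length* is the number of edges. The *diameter* $\operatorname{diam}S$ is the largest distance between two vertices in the graph of $S$. We assume $S\ne\emptyset$.

Each face of $S$ is the intersection of a face of $\mathrm C(P)$ with the hyperplanes. A face of $S$ of dimension $j$ lies in a face of $\mathrm C(P)$ of dimension at most $j+k$. In particular, a vertex of $S$ is a convex combination of at most $k+1$ vertices of $\mathrm C(P)$.

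Our upper bounds also apply to $k$ halfspaces, with $n+k$ in place of $n$. To see this, replace $\mathrm C(P)$ by $\mathrm C(P)\times[0,1]^k$ and use large multiples of the new coordinates as slack variables.

### 2.2. Counting Scales

The *scale* of a real number $t\ne0$ is $\lfloor\log|t|\rfloor$. If two sets of numbers have $s$ and $s'$ scales, then their products have at most $2ss'$ scales, and so do their quotients. The following lemma is a form of an observation of M. X. Goemans (see T. Radzik [17]).

**Lemma 2.1:** *For any $\theta\in\mathbf R^N$ and $M\ge1$, the numbers $(\theta,z)$ with $z\in\mathbf Z^N\cap[-M,M]^N$ have $O(N\log 2NM)$ scales.*

(Proof) Suppose that there are $s$ scales. Taking every second one and changing signs, we find $p=\lceil s/2\rceil$ such vectors with $(\theta,z_i)>2(\theta,z_{i+1})>0$. Their $2^p$ subset sums have distinct inner products with $\theta$. Hence $2^p\le(2pM+1)^N$, which gives the bound. □

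## 3. A Procedure for One Hyperplane and Its Validity

Let $P\subseteq\{0,\dots,K\}^n$, $X=\mathrm C(P)$ and $S=\{x\in X\mid h(x)=0\}$, where $h(x)=(a,x)-l$. Put $D=K\sqrt n$ and $\kappa=1/(2D)$.

A vertex of $S$ is either a vertex of $X$, or lies inside an edge of $X$ and is the only point of $S$ on that edge. Two linearly independent integer vectors span a parallelogram of area at least 1. This gives three facts.

(a) An integer point off the line of an edge of $X$ has distance at least $1/D$ from that line.

(b) The angle between two edges of $X$ at a common vertex has sine at least $1/D^2$.

(c) If $x$ is a vertex of $S$, $u$ is a vertex of $X$ and $0<\|x-u\|<1/D$, then $x$ lies inside an edge of $X$ with endpoint $u$. This follows from (a).

### 3.1. A Procedure

We walk so as to *increase* a convex function, because convexity gives progress even when the linear term gives none. The function is the squared norm, modified near the vertices of $X$, where edges of $S$ can be very short.

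Let $r(x)$ be the distance from $x$ to the nearest vertex of $X$. Define

$$\Psi(x)=\|x\|^2+\max\{0,\ \kappa r(x)-r(x)^2\}, \tag{3.1}$$

and for each vertex $u$ of $X$ define

$$f_u(x)=\|x\|^2+\kappa\|x-u\|-\|x-u\|^2=2(u,x)-\|u\|^2+\kappa\|x-u\|. \tag{3.2}$$

If $\|x-u\|<\kappa$, then $u$ is the unique nearest vertex, since $\kappa\le1/2$. Hence $\Psi\ge f_u$ everywhere, with equality when $\|x-u\|<\kappa$. Put

$$c(x)=\begin{cases}2u+\kappa\dfrac{x-u}{\|x-u\|}&\text{if } 0<\|x-u\|<\kappa\text{ for a vertex }u\text{ of }X,\\[2mm] 2x&\text{otherwise.}\end{cases} \tag{3.3}$$

**Procedure Ascend**

**Input:** A vertex $x$ of $S$.

**Step 1:** If every neighbor $x'$ of $x$ in $S$ satisfies $(c(x),x'-x)<0$, then stop.

**Step 2:** Choose a neighbor $x'$ with $(c(x),x'-x)\ge0$. Put $x:=x'$ and go to Step 1.

(End)

We call a vertex of $S$ *central* if it is the unique maximizer over $S$ of $(c,\cdot)$ for some $c$ in the linear span of two points of $P$. By (c) and (3.3), the procedure can stop only at a central vertex.

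### 3.2. Validity of the Procedure

First, we estimate the progress in one step.

**Lemma 3.1:** *In Step 2 we have $\Psi(x')>\Psi(x)$ and*

$$\Psi(x')-\Psi(x)\ge\frac{\min\{r(x'),1/D\}}{4D^5}. \tag{3.4}$$

(Proof) Suppose that $r(x)=0$. Then $\Psi(x')\ge f_x(x')\ge\Psi(x)+\kappa\|x'-x\|$, and $\|x'-x\|\ge r(x')$.

Suppose that $r(x)\ge\kappa$. Then $x$ lies inside an edge $uv$ of $X$, and its weights on $u$ and $v$ are both at least $\kappa/D$. The segment $xx'$ lies in a two-dimensional face of $X$, and $x'$ lies on an edge $E\ne uv$ of this face. The distance from the line of $E$ is a nonnegative affine function on the face. By (a) it is at least $1/D$ at $u$ or at $v$. Hence $\|x'-x\|\ge\kappa/D^2$, and

$$\Psi(x')\ge\|x'\|^2\ge\|x\|^2+\|x'-x\|^2\ge\Psi(x)+\frac1{4D^6}.$$

Finally, suppose that $0<\|x-u\|<\kappa$ for a vertex $u$ of $X$. By (c) we have $u\notin S$, so that $y=x'-u\ne\mathbf 0$. Let $\phi$ be the angle between $y$ and $x-u$. From (3.2) and (3.3),

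$$f_u(x')-\Psi(x)=(c(x),x'-x)+\kappa\|y\|(1-\cos\phi). \tag{3.5}$$

If $\|y\|\ge2\kappa$, then

$$\Psi(x')\ge\|x'\|^2=f_u(x')+\|y\|(\|y\|-\kappa)\ge\Psi(x)+2\kappa^2.$$

Otherwise, by (c), $x$ and $x'$ lie on two different edges at $u$. By (b), $1-\cos\phi\ge\frac12\sin^2\phi\ge1/(2D^4)$. So (3.5) is at least $\|y\|/(4D^5)$, and $\|y\|\ge r(x')$. □

**Lemma 3.2:** *Procedure Ascend stops after $O(D^8n^2\log^3 2nK)$ steps.*

(Proof) We have $0\le\Psi\le D^2+1$ on $X$. By Lemma 3.1 there are $O(D^8)$ steps with $r(x')\ge1/D$. There are $O(D^2)$ steps with $r(x')=0$, since $\Psi(x')$ is then an integer.

In each remaining step, $x'$ lies inside an edge $uv$, where $u$ is a nearest vertex of $X$. Thus

$$r(x')=\|v-u\|\cdot\frac{|h(u)|}{|h(u)-h(v)|}.$$

By Lemma 2.1 and $1\le\|v-u\|\le D$, these numbers have $O(n^2\log^3 2nK)$ scales.

Group these steps by the scale $i$ of $r(x')$ and by the integer $\|u\|^2\le D^2$. We have

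$$\bigl|\Psi(x')-\|u\|^2\bigr|\le(2D+1)r(x')\le(2D+1)2^{i+1},$$

while each step of the group increases $\Psi$ by at least $2^i/(4D^5)$. Since $\Psi$ never decreases, a group contains $O(D^6)$ steps. □

It remains to join the central vertices to one another.

**Lemma 3.3:** *Any two central vertices are joined by a path of length $O(n^{20}K^{36})$.*

(Proof) Let $x$ and $x^*$ be the unique maximizers of $c$ and $c^*$, where both vectors lie in the span of $q_1,\dots,q_4\in P$. Divide $P$ into classes according to the values $(q_1,p),\dots,(q_4,p)$. There are at most $N_0=(D^2+1)^4$ classes.

We first apply the isolation argument (cf. [14]). Let $R=nKN_0+1$ and choose $z$ uniformly from $\{1,\dots,R\}^n$. The maximum of $(z,p)$ over a class is a convex piecewise linear function of $z_i$ with at most $K$ breakpoints. If two maximizers differ in coordinate $i$, then $z_i$ is one of these breakpoints. So a given class has several maximizers with probability at most $nK/R$. Hence we can fix $z$ with a unique maximizer in every class.

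Put $\pi(y)=((q_1,y),\dots,(q_4,y),(z,y))$. Then

$$|\pi(P)|\le N_1:=N_0(nKR+1)=O(n^{10}K^{18}).$$

For $0\le\tau\le1$ put $c_\tau=(1-\tau)c+\tau c^*+\varepsilon z$, where $\varepsilon>0$ is so small that $x$ and $x^*$ are the unique maximizers of $c_0$ and $c_1$ over $S$.

Start at $x$. At the current vertex take the largest $\tau\le1$ for which it maximizes $c_\tau$. If $\tau=1$, we are at $x^*$. Otherwise the vertex does not maximize $c^*-c$ on the optimal face for $c_\tau$, and we move to a better neighbor in that face. Along the resulting path $c^*-c$ strictly increases, so its vertices have distinct images under $\pi$.

Let $y$ be a vertex of this path, optimal for $c_\tau$. By linear programming duality, $y$ maximizes $c_\tau+\alpha a$ over $X$ for some $\alpha$. So does each vertex $p$ of the smallest face of $X$ containing $y$. If $\alpha\ne0$, then $h(p)$ is the largest or smallest value of $h$ among the points of $P$ with image $\pi(p)$. This also holds if $\alpha=0$, because $p$ is then the only such point, by the choice of $z$.

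Hence $(\pi(p),h(p))$ takes at most $2N_1$ values. The values of this pair at the one or two vertices $p$ determine $\pi(y)$. So the path has at most $4N_1^2$ vertices. □

From Lemmas 3.2 and 3.3 we obtain the following. We have not tried to optimize the exponents.

**Theorem 3.4:** *For every $P\subseteq\{0,\dots,K\}^n$ and every hyperplane $H$, the diameter of $\mathrm C(P)\cap H$ is $O(n^{20}K^{36})$.* □

## 4. The Case of Bounded Slacks

In this section we use induction on $k$. For the induction we need a stronger statement, in which the path must also stay in a given open halfspace.

### 4.1. Definitions

Fix positive integers $d$ and $M$. We call $C\subseteq\mathbf R^J$, with $J$ finite, a *$(d,M)$-cone* if it is generated by vectors in $\{0,\dots,M\}^J$ and its linear span $W$ satisfies

$$\dim W\le d,\qquad C=\{x\in W\mid x\ge\mathbf 0\}. \tag{4.1}$$

Two extreme rays of a cone are *adjacent* if they span a two-dimensional face.

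Consider any $(d,M)$-cone $C$, any subspace $L$ given by $k$ homogeneous linear equations, and any linear function $\ell$. The extreme rays of $C\cap L$ on which $\ell$ is positive form a graph under adjacency. Let $T_k$ be the supremum of the diameters of all these graphs, and put $T_{-1}=0$. We assume that $T_{k-1}$ is finite and bound $T_k$.

Given $C$, choose a set $B$ of $\dim W$ coordinates whose determinant, with respect to a fixed basis of $W$, has the largest absolute value. By Cramer's rule, every coordinate function on $W$ is a combination of those in $B$ with coefficients in $[-1,1]$. Define

$$\sigma(x)=\sum_{i\in B}x_i,\qquad (x,y)_B=\sum_{i\in B}x_iy_i,\qquad X=\{x\in C\mid\sigma(x)=1\},\qquad S=X\cap L.$$

The function $\sigma$ is positive on $C\setminus\{\mathbf 0\}$, so the graph of $S$ is that of $C\cap L$. Writing $\|\cdot\|_B$ for the associated norm, we have

$$0\le(x,y)_B\le1\quad(x,y\in X),\qquad |w_j|\le\sqrt d\,\|w\|_B\quad(w\in W,\ j\in J). \tag{4.2}$$

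Every nonzero coordinate of a vertex of $X$ is at least $1/(dM)$. Put

$$\rho=\frac1{(k+1)d^{3/2}M}. \tag{4.3}$$

### 4.2. Basic Properties

**Lemma 4.1:** *Let $U=\{y\in C'\mid Ay=b\}$, where $C'$ is a $(d,M)$-cone, $A$ has $k\ge1$ rows and $b\ne\mathbf 0$. Let $c$ be a linear function, $y_0$ a vertex of $U$ and $\beta<c(y_0)$. Then there is a path from $y_0$ of length at most $T_{k-1}+1$ on which $c>\beta$, and which ends either at a maximizer of $c$ over $U$ or with an unbounded edge.*

(Proof) The subspace $L'=\{y\mid Ay\in\mathbf Rb\}$ is given by $k-1$ equations. Choose a linear function $t$ with $Ay=t(y)b$ on $L'$. Then $U$ is the section of $C'\cap L'$ by $t=1$.

By following improving edges, we find a vertex $y_1$ with $c(y_1)\ge c(y_0)$ that either is optimal or has an improving unbounded edge. The function $\ell=c-\beta t$ is positive at $y_0$ and $y_1$. So their rays are joined in at most $T_{k-1}$ steps through rays on which $\ell>0$.

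If $t>0$ on all these rays, they give a path in $U$ from $y_0$ to $y_1$, and we append the unbounded edge if necessary. Otherwise stop at the first ray with $t\le0$. The two-dimensional face leading to it meets $t=1$ in an unbounded edge of $U$. Since $\ell>0$ on this edge, we have $c>\beta$ on it. □

The next lemma is the main step. Staying on the faces around a vertex of large weight removes one equation, and leaving these faces forces a long move.

**Lemma 4.2:** *Let $x$ be a vertex of $S$, $c$ a linear function and $\eta>0$. There is a path in $S$ from $x$, of length at most $T_{k-1}+1$, on which $c>c(x)-\eta$, and whose last vertex $x'$ either maximizes $c$ over $S$ or satisfies $\|x'-x\|_B\ge\rho$.*

(Proof) Write $x$ as a convex combination of at most $k+1$ vertices of $X$, and let $u$ have the largest weight. Put $Z=\{j\mid u_j=0\}$. Then

$$x_j\ge\frac1{(k+1)dM}\qquad(j\notin Z).$$

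By (4.2), any $x'\in S$ with $x'_j=0$ for some $j\notin Z$ satisfies $\|x'-x\|_B\ge\rho$.

Suppose that $u\in L$, which includes the case $k=0$. Then $x=u$, since $x$ is extreme in $S$. If $x$ is not optimal, let $x'$ be an improving neighbor. Some coordinate of $x'$ outside $Z$ is zero, since otherwise $x'+\varepsilon(x'-u)\in S$ for small $\varepsilon>0$. So one edge suffices.

Now suppose that $u\notin L$. Dropping the inequalities outside $Z$, define

$$\hat S=\{w\in W\cap L\mid\sigma(w)=1,\ w_Z\ge\mathbf 0\}\supseteq S.$$

The dropped inequalities are strict at $x$, so $x$ is a vertex of $\hat S$.

Let $W_Z$ and $C_Z$ be the images of $W$ and $C$ under $w\mapsto w_Z$. If $w\in W$ and $w_Z\ge\mathbf 0$, then $w+\lambda u\in C$ for large $\lambda$. Hence $C_Z=\{y\in W_Z\mid y\ge\mathbf 0\}$. It is generated by the projections of the generators of $C$, so it is again a $(d,M)$-cone.

Since $u$ spans an extreme ray, the kernel of the projection on $W$ is $\mathbf Ru$. So the projection is an affine bijection from $\{w\in W\mid\sigma(w)=1\}$ onto $W_Z$, and it sends $u$ to $\mathbf 0$. It maps $\hat S$ onto a set $\{y\in C_Z\mid Ay=b\}$ with $k$ equations, where $b\neq\mathbf 0$ because $u\notin L$.

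Lemma 4.1 therefore gives a path in $\hat S$ from $x$ on which $c>c(x)-\eta$. Follow it until some coordinate outside $Z$ first vanishes. The part traversed is a path in $S$ ending at a vertex of $S$, as required. If no such coordinate ever vanishes, the whole path lies in the bounded set $S$. It then ends at a maximizer of $c$ over $\hat S$, and hence over $S$. □

**Lemma 4.3:** *The values of any linear function $\ell$ at the vertices of $S$ have at most $\Lambda=(d+1)^{O(k+1)}\log^2 2M$ scales.*

(Proof) We use the coordinates in $B$ and write $W\cap L=\{w\mid Aw=\mathbf 0\}$, where $A$ has $k$ rows. Let $x$ be a vertex of $S$. The span of the smallest face of $C$ containing $x$ meets $L$ in the line $\mathbf Rx$. So it has a basis of $s+1\le k+1$ generators, which form an integer matrix $G$ with entries in $\{0,\dots,M\}$, and $AG$ has rank $s$.

Choose $s$ rows $A'$ of $A$ such that $A'G$ has rank $s$. Then

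$$\ell(x)=\det\left(\begin{pmatrix}\ell\\A'\end{pmatrix}G\right)\Big/\det\left(\begin{pmatrix}\sigma\\A'\end{pmatrix}G\right). \tag{4.4}$$

Indeed, the denominator is nonzero because $\sigma(x)=1$, and $\ell-\ell(x)\sigma$ vanishes at $x$.

Let $\theta$ list all square minors of the matrix with rows $\ell$, $\sigma$ and $A$. It has at most $(d+1)^{k+2}$ entries. By the Cauchy–Binet formula, both determinants in (4.4) have the form $(\theta,z)$, where $z$ has integer entries of absolute value at most $((k+1)M)^{k+1}$. Now apply Lemma 2.1 to the numerators and the denominators. □

### 4.3. Procedure Climb and Its Validity

Let $\ell$ be positive at some vertex of $S$. Subtract a small multiple of $\sigma$ from $\ell$ and then perturb it slightly. In this way we may assume that $\ell$ has a unique maximizer $x^*$, without changing the set of vertices at which it is positive.

**Procedure Climb**

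**Input:** A vertex $x$ of $S$ with $\ell(x)>0$.

**Step 1:** If $x=x^*$, then stop. Otherwise put $\delta:=\min\{\ell(x),\ell(x^*)-\ell(x)\}$ and $w:=x$.

**Step 2:** Put $c:=\ell+\frac\delta4(w,\cdot)_B$ and $\eta:=\delta\rho^2/16$. Follow the path of Lemma 4.2 from $w$, and replace $w$ by its last vertex.

**Step 3:** If $w$ maximizes $c$ over $S$, or if Step 2 has been executed $\lceil10/\rho^2\rceil$ times since the last Step 1, then put $x:=w$ and go to Step 1. Otherwise go to Step 2.

(End)

We call the computation between two executions of Step 1 a *major cycle*.

**Lemma 4.4:** *A major cycle starting at $x$ stays in the halfspace $\ell>0$ and ends at a vertex $w$ with $\ell(w)\ge\ell(x)+\delta/2$.*

(Proof) Put $\Phi=\ell+\frac\delta8\|\cdot\|_B^2$, so that $\Phi-\delta/8\le\ell\le\Phi$ on $S$. Consider an execution of Step 2 that starts at $w$. Every point $p$ on its path satisfies

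$$\Phi(p)=\Phi(w)+c(p-w)+\frac\delta8\|p-w\|_B^2>\Phi(w)-\eta+\frac\delta8\|p-w\|_B^2. \tag{4.5}$$

Hence an execution that does not end at a maximizer of $c$ increases $\Phi$ by at least $\delta\rho^2/16$. In particular, every execution starts with $\Phi(w)\ge\Phi(x)\ge\ell(x)$. By (4.5), $\ell(p)>\ell(x)-\delta/16-\delta/8>0$.

If the cycle ends at a maximizer $w$ of $c$, then (4.2) gives

$$\ell(w)\ge\ell(x^*)-\delta/4\ge\ell(x)+3\delta/4.$$

Otherwise $\Phi$ has increased by at least $10\delta/16$, and $\ell(w)\ge\ell(x)+10\delta/16-\delta/8=\ell(x)+\delta/2$. □

**Lemma 4.5:** *For every $k\ge0$ we have $T_k\le(d+1)^{O((k+1)^2)}(M\log2M)^{2k+2}$.*

(Proof) By Lemma 4.4, $\ell(x)$ increases in every major cycle. A cycle with $\delta=\ell(x)$ multiplies $\ell(x)$ by at least $3/2$, so at most two such cycles start in each scale of $\ell$. Any other cycle at least halves the value of the linear function $\ell(x^*)\sigma-\ell$. By Lemma 4.3 there are at most $3\Lambda$ major cycles.

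Joining two vertices through $x^*$, we obtain

$$T_k\le6\Lambda\lceil10/\rho^2\rceil(T_{k-1}+1).$$

Hence $T_k+1\le(d+1)^{O(k+1)}(M\log2M)^2(T_{k-1}+1)$, and the lemma follows by induction. □

**Theorem 4.6:** *Let $X=\{x\in\mathbf R^n\mid Ax\le b\}$ be a polytope, and let $M\ge1$ be an integer. Suppose that all entries of $b-Av$ lie in $\{0,\dots,M\}$ for every vertex $v$ of $X$. Then for any $k\ge1$ hyperplanes,*

$$\operatorname{diam}(X\cap H_1\cap\cdots\cap H_k)\le(2n)^{O(k^2)}(M\log2M)^{2k+2}. \tag{4.6}$$

(Proof) Since $X$ is bounded, the map $(x_0,x)\mapsto(x_0,\,x_0b-Ax)$ is injective. The nonnegative vectors in its image form the cone generated by the vectors $(1,b-Av)$. This is an $(n+1,M)$-cone, and the hyperplanes become $k$ homogeneous equations. Apply Lemma 4.5 with $\ell=x_0$. □

The classical descriptions of the following polytopes give $M\le n$.

**Corollary 4.7:** *Consider the polytope in $\mathbf R^n$ of the matchings or perfect matchings of a graph, of the bases of a matroid, of the common independent sets of two matroids, or of the stable sets of a perfect graph. After adding any $k\ge1$ linear equations or inequalities, its diameter is at most $(2n)^{O(k^2)}$.* □

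Theorem 4.6 also applies to flow polytopes with integer supplies and integer capacities at most $M$. For the base polytope of an integer-valued submodular function $f$ with $f(\emptyset)=0$ and $|f|\le F$, it applies with $M=3F$.

## 5. The Nearly Degenerate Case

In this section we show that Theorem 3.4 fails for two hyperplanes, and that small vertex coordinates cannot replace small slacks in Theorem 4.6. We construct a section on which a linear function has a large range, although it varies little on each proper face.

### 5.1. Definitions

On $\mathbf R^{q+1}$, with unit vectors $e_0,\dots,e_q$, define

$$\operatorname{val}(p)=p_0+\sum_{j=1}^q2^{j-1}p_j,\qquad r_j=e_j-\sum_{l<j}e_l\quad(j=1,\dots,q). \tag{5.1}$$

We call the $r_j$ *carry vectors*. They satisfy $\operatorname{val}(r_j)=0$.

Fix $m\ge1$ and let $E=\mathbf R^{m+1}\times\mathbf R^{2m+1}$. Write $\operatorname{val}_1$ and $\operatorname{val}_2$ for the function (5.1) on the two blocks. Regard the carry vectors of both blocks as elements of $E$, and write $r^+$ and $r^-$ for the positive and negative parts of $r$. Let $f$ be the vector $e_0$ of the second block.

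For $0\le i<2^m$, let $b_i\in E$ consist of the binary digits of $i$ and of $i^2$, with coordinate 0 of each block equal to zero. Thus $\operatorname{val}_1(b_i)=i$ and $\operatorname{val}_2(b_i)=i^2$.

We work in $E\times E\times\mathbf R^3$, of dimension $6m+7$, and denote its elements by $(p,\bar p,w)$. Put $v_i=(b_i,\mathbf 0,\mathbf 0)$. Let $\mathcal G$ consist of the following 0/1 vectors.

(I) $(e,e,\mathbf 0)$ for each unit vector $e$ of $E$.

(II) $(r^+,r^-,\mathbf 0)$ and $(r^-,r^+,\mathbf 0)$ for each carry vector $r$.

(III) $(\mathbf 0,\mathbf 0,(1,0,1))$, $(\mathbf 0,\mathbf 0,(0,1,1))$ and $(f,\mathbf 0,(1,1,0))$.

With $\mathbf 1$ denoting the all-one vector, define

$$U=\mathrm C(\{v_i\mid0\le i<2^m\})+\operatorname{Cone}(\mathcal G)+\mathbf R\mathbf 1,\qquad \varphi(p,\bar p,w)=\operatorname{val}_1(p-\bar p). \tag{5.2}$$

Note that $\varphi(v_i)=i$ and that $\varphi$ vanishes on $\mathcal G$ and at $\mathbf 1$.

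### 5.2. Basic Properties

**Lemma 5.1:** *If $c\in\mathbf R^{q+1}$ satisfies $|(c,r_j)|\le\tau$ for all $j$, then there is a real number $\alpha$ with $|c_0-\alpha|\le\tau$ and $|c_j-\alpha2^{j-1}|\le2\tau$ for $j=1,\dots,q$.*

(Proof) Put $s_j=c_0+\cdots+c_j$, $\alpha=s_q/2^q$ and $\varepsilon_j=s_j-\alpha2^j$. Then $\varepsilon_q=0$ and $\varepsilon_{j-1}=(\varepsilon_j-(c,r_j))/2$. So $|\varepsilon_j|\le\tau$ for all $j$. Finally, $c_0-\alpha=\varepsilon_0$ and $c_j-\alpha2^{j-1}=\varepsilon_j-\varepsilon_{j-1}$. □

**Lemma 5.2:** *On every proper face of $U$, the function $\varphi$ varies by at most $7\sqrt m$.*

(Proof) Let the face be the set of minimizers of a nonzero vector $\hat c=(c,\bar c,\gamma)$. Then $(\hat c,g)\ge0$ for all $g\in\mathcal G$, and $(\hat c,\mathbf 1)=0$. A representation of a point of the face as in (5.2) uses only those $v_i$ that minimize $(\hat c,v_i)=(c,b_i)$. So it suffices to show that any two minimizing indices $i<j$ satisfy $j-i\le7\sqrt m$.

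By (I), the vector $s=c+\bar c$ is nonnegative. Let $\tau$ be the sum of its entries. By (II),

$$(c,r)+(s,r^-)\ge0,\qquad -(c,r)+(s,r^+)\ge0.$$

Hence $|(c,r)|\le\tau$ for every carry vector $r$. Since $\gamma_1+\gamma_2+\gamma_3=-\tau$, the vectors (III) give

$$\gamma_1\le-\tau,\qquad\gamma_2\le-\tau,\qquad(c,f)\ge-\gamma_1-\gamma_2\ge2\tau. \tag{5.3}$$

Apply Lemma 5.1 to the two blocks of $c$, obtaining numbers $\alpha$ and $\beta$. By (5.3) we have $\beta\ge\tau$. Since each $b_l$ has at most $3m$ ones,

$$|(c,b_l)-\alpha l-\beta l^2|\le6m\tau\qquad(0\le l<2^m). \tag{5.4}$$

Suppose that $\beta=0$. Then $\tau=0$, so $(c,\cdot)=\alpha\operatorname{val}_1$ and $\bar c=-c$. By (5.3), $\gamma=\mathbf 0$. Since $\hat c\ne\mathbf 0$, we have $\alpha\ne0$, and the minimizing index is unique.

Suppose that $\beta>0$. Write $l=\lfloor(i+j)/2\rfloor=\lambda i+(1-\lambda)j$ with $0\le\lambda\le1$. By minimality, $(c,b_l)\ge\lambda(c,b_i)+(1-\lambda)(c,b_j)$. With (5.4) this gives

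$$\beta(l-i)(j-l)\le12m\tau\le12m\beta.$$

Since $4(l-i)(j-l)\ge(j-i)^2-1$, we obtain $(j-i)^2\le48m+1\le49m$. □

### 5.3. The Examples

**Theorem 5.3:** *Let $m\ge1$ and $n=6m+8$. There are*

(i) *a set $P_1\subseteq\{0,1\}^n$ and three hyperplanes, and*

(ii) *a set $P_2\subseteq\{0,1,2\}^n$ and two hyperplanes,*

*such that in each case the intersection $S$ in* (1.1) *has diameter at least $(2^m-1)/(7\sqrt m)$. The same lower bound holds if one step may join any two points of a common proper face of $S$. The hyperplanes have rational coefficients of $O(n)$ bits each.*

(Proof) Put $t=6m+4$, $T=(2t+3)4^m$ and

$$a(p,\bar p,w)=\sum_j(p_j+\bar p_j)+(2t+2)\operatorname{val}_2(p-\bar p)-(t+1)(w_1+w_2)+(t+2)w_3.$$

Direct substitution gives

$$a(\mathbf 1)=0,\qquad a(g)\ge1\quad(g\in\mathcal G),\qquad0\le a(v_i)<T. \tag{5.5}$$

Define $S_0=\{z\in U\mid a(z)=T,\ w_3(z)=0\}$. Write a point of $S_0$ according to (5.2) as

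$$z=\sum_i\lambda_iv_i+\sum_{g}\mu_gg+\nu\mathbf 1. \tag{5.6}$$

By (5.5) we have $\sum_g\mu_g\le T$, and then $w_3(z)=0$ gives $-T\le\nu\le0$. So $S_0$ is a polytope.

For every $i$ and every $g$ of type (I), the ray $v_i+\mathbf R_+g$ meets $S_0$. Hence $\dim S_0\ge2$ and $\varphi(S_0)=[0,2^m-1]$. Every proper face of $S_0$, and in particular every edge, lies in a proper face of $U$. By Lemma 5.2, at least $(2^m-1)/(7\sqrt m)$ steps are needed from a vertex minimizing $\varphi$ to a vertex maximizing it.

It remains to realize $S_0$ in the two required forms. Add a coordinate $x_0$, put $\varepsilon=1/(2T+2)$, and define

$$P_1=\{(0,\mathbf 0),(0,\mathbf 1)\}\cup\{(0,g)\mid g\in\mathcal G\}\cup\{(1,v_i)\mid0\le i<2^m\}.$$

We claim that

$$\mathrm C(P_1)\cap\{x_0=\varepsilon,\ a=\varepsilon T,\ w_3=\tfrac12\}=\{(\varepsilon,\tfrac12\mathbf 1+\varepsilon z)\mid z\in S_0\}. \tag{5.7}$$

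A point $(\varepsilon,y)$ of the left side has $y\in\varepsilon U$, and therefore $(y-\frac12\mathbf 1)/\varepsilon\in S_0$. Conversely, given (5.6), put weights $\varepsilon\lambda_i$ on $(1,v_i)$, $\varepsilon\mu_g$ on $(0,g)$ and $\frac12+\varepsilon\nu$ on $(0,\mathbf 1)$. They are nonnegative and sum to at most $\frac12+\varepsilon(1+T)=1$. The remaining weight goes to $(0,\mathbf 0)$. This proves (5.7), and hence (i).

For (ii), consider the linear map $\psi(x_0,y)=(x_0,\,y-w_3(y)\mathbf 1)$. It preserves $x_0$ and $a$, and $\psi(P_1)\subseteq\{-1,0,1\}^n$. We have

$$\mathrm C(\psi(P_1))\cap\{x_0=\varepsilon,\ a=\varepsilon T\}=\{(\varepsilon,\varepsilon z)\mid z\in S_0\}. \tag{5.8}$$

Indeed, a point $(\varepsilon,y)$ of the left side has $y\in\varepsilon U$ and $w_3(y)=0$. The reverse inclusion follows by applying $\psi$ to (5.7). Adding 1 to every coordinate gives $P_2$. □

## 6. Concluding Remarks

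A vertex of $S$ is determined by at most $k+1$ points of $P$, so $S$ has at most $(K+1)^{n(k+1)}$ vertices. Together with Theorems 3.4 and 5.3, this gives the following growth in $n$ of the largest diameter, for fixed $K$ and $k$.

| | $k\le1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $K=1$ | polynomial | not decided here | $2^{\Theta(n)}$ |
| $K\ge2$ | polynomial | $2^{\Theta(n)}$ | $2^{\Theta(n)}$ |

Equation (5.8) also holds for every smaller $\varepsilon>0$. For $\varepsilon=0$ the two hyperplanes meet the polytope in a single vertex. So the exponential diameter arises from an arbitrarily small perturbation of a degenerate instance with $k=2$, the first value of $k$ for which [9] needs its degeneracy procedure.

Theorem 5.3 also supports the decision in [9] to work with the original points. After a suitable translation, the minimum-norm point of $S$ lies on its relative boundary. Its value of $\varphi$ is far from one end of the range. From a vertex at that end, every method whose successive iterates share a proper face of $S$ needs $2^{\Omega(n)}$ steps. On the other hand, consider the polytope of weights

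$$\Bigl\{w\in\mathbf R^P\Bigm| w\ge\mathbf 0,\ \sum_{p}w_p=1,\ \sum_pw_pp\in H_1\cap\cdots\cap H_k\Bigr\}.$$

Its vertices are determined by their supports, which have size at most $k+1$. Any two of them therefore lie on a common face with at most $4^{k+1}$ vertices, and its diameter is less than $4^{k+1}$.

Our upper bounds assert the existence of short paths. These paths need not be monotone for a given objective function, and we make no claim about the time needed to find them. Finally, a simplex has $M=1$, and every polytope is affinely isomorphic to a section of a simplex. Hence a version of (4.6) that is polynomial in $k$ as well would give a polynomial diameter bound for all polytopes.

## References

[1] A. E. Black: Small shadows of lattice polytopes. arXiv:2204.09129 (2022).

[2] A. E. Black: Monotone diameters of lattice polytopes. Preprint (2026). Cited from memory.

[3] N. Bonifas, M. Di Summa, F. Eisenbrand, N. Hähnle and M. Niemeier: On sub-determinants and the diameter of polyhedra. *Discrete & Computational Geometry* **52** (2014) 102-115.

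[4] D. Dadush and N. Hähnle: On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry* **56** (2016) 882-909.

[5] A. Del Pia and C. Michini: On the diameter of lattice polytopes. *Discrete & Computational Geometry* **55** (2016) 681-687.

[6] A. Del Pia and C. Michini: Short simplex paths in lattice polytopes. *Discrete & Computational Geometry* **67** (2022) 503-524.

[7] A. Deza and L. Pournin: Improved bounds on the diameter of lattice polytopes. *Acta Mathematica Hungarica* **154** (2018) 457-469.

[8] M. Dyer and A. Frieze: Random walks, totally unimodular matrices, and a randomised dual simplex algorithm. *Mathematical Programming* **64** (1994) 1-16.

[9] S. Fujishige, X. Liu and X. Zhang: An algorithm for solving the minimum norm point problem over the intersection of a polytope and an affine set. Discussion Paper No. 621, Institute of Socio-Economic Planning, University of Tsukuba (March 1995).

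[10] S. Fujishige, H. Sato and P. Zhan: An algorithm for finding the minimum-norm point in the intersection of a convex polyhedron and a hyperplane. *Japan Journal of Industrial and Applied Mathematics* **11** (1994) 245-264.

[11] G. Kalai and D. J. Kleitman: A quasi-polynomial bound for the diameter of graphs of polyhedra. *Bulletin of the American Mathematical Society* **26** (1992) 315-316.

[12] T. Kitahara and S. Mizuno: A bound for the number of different basic solutions generated by the simplex method. *Mathematical Programming* **137** (2013) 579-586.

[13] P. Kleinschmidt and S. Onn: On the diameter of convex polytopes. *Discrete Mathematics* **102** (1992) 75-77.

[14] A. R. Klivans and D. A. Spielman: Randomness efficient identity testing of multivariate polynomials. *Proceedings of the 33rd ACM Symposium on Theory of Computing* (2001) 216-223.

[15] U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan and G. M. Ziegler: Extremal properties of 0/1-polytopes. *Discrete & Computational Geometry* **17** (1997) 439-448.

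[16] D. Naddef: The Hirsch conjecture is true for (0,1)-polytopes. *Mathematical Programming* **45** (1989) 109-110.

[17] T. Radzik: Fractional combinatorial optimization. In: *Handbook of Combinatorial Optimization*, Vol. 1 (Kluwer, 1998) 429-478.

[18] P. Wolfe: A technique for resolving degeneracy in linear programming. *Journal of the Society for Industrial and Applied Mathematics* **11** (1963) 205-211.

[19] P. Wolfe: Finding the nearest point in a polytope. *Mathematical Programming* **11** (1976) 128-149.
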